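# A CONDITIONAL SHARP THRESHOLD FOR THE POWER LIPSCHITZ CONSTANT IN HIGH-ORDER SPARSE TENSOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng and Huang proved that two natural thresholding algorithms solve sparse tensor equations if the majorization matrix has a small restricted isometry constant and the remainder is sparse $(m-1)$-power Lipschitz with a small constant $c$. Their conditions require $c<1/4$. We determine how far this constant can be raised, uniformly in the order $m$, as the restricted isometry constant tends to zero. Suppose that satisfiability has no randomized subexponential-time algorithms. We show that for every $c>1/\sqrt2$ and every sufficiently large fixed order, the problem has no polynomial-time algorithm, even if the majorization matrix is the identity. Conversely, an averaged thresholding algorithm converges linearly for every $c<1/\sqrt2$ when the restricted isometry constant is small enough. For the two original algorithms, with stepsizes in $(0,1]$ and $m\ge4$, the corresponding threshold is $(\sqrt5-1)/2$.

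**Key words:** *tensor equations, sparse least squares, power Lipschitz continuity, natural thresholding, computational threshold*

**Mathematics Subject Classification:** *65K10, 15A69, 68Q17*

## 1 Introduction

Compressed sensing seeks a vector with at most $k$ nonzero entries that fits a system of linear equations [7]. Its counterpart for an $m$-th order $l\times n\times\cdots\times n$ tensor $\mathscr A$ is

$$\min\{\|\mathscr Ax^{m-1}-b\|^2:\ \|x\|_0\le k\},\tag{1.1}$$

where $(\mathscr Ax^{m-1})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. Li, Luo and Chen [9] gave a locally convergent Newton method for square tensors. Deng and Huang [6] obtained global convergence from the splitting

$$\mathscr Ax^{m-1}=Mx^{[m-1]}+h(x),\tag{1.2}$$

where $M=(a_{ij\cdots j})$ is the majorization matrix and $x^{[m-1]}$ is the entrywise power. Their Algorithms NT and NTP extend the natural thresholding methods of Zhao and Luo [19]. They assume that $M$ has the restricted isometry property (RIP) and that the solution $x^*$ satisfies

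$$\|h(x)-h(x^*)\|\le c\,\|x^{[m-1]}-(x^*)^{[m-1]}\|\quad\text{for all $k$-sparse }x.\tag{1.3}$$

Their conditions force $c<1/4$, and they ask how (1.3) can be weakened.

Consider the most favorable case, $M=I$. Then $(x^*)^{[m-1]}$ is uniquely determined whenever $c<1$. If (1.3) held for all $x$, the iteration $x^{[m-1]}\leftarrow b-h(x)$, with a positive part for odd $m$, would find it for every $c<1$. The restriction to sparse $x$ was introduced in [6], and it forces such an iteration to sparsify its argument.

Existing results bound the loss caused by particular ways of sparsifying. The framework of Chen and Maleki [4] allows a contraction constant below $1/2$. The tight hard thresholding inequality of Shen and Li [13] and Zhao and Luo [18] allows a constant below $(\sqrt5-1)/2$. Liu and Barber [10] study optimal thresholding operators under a different criterion. None of these results limits algorithms that inspect the entries of $\mathscr A$. The computational barriers for sparse regression [17] and random sparse quadratic equations [5] do not concern instances satisfying (1.3).

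In this paper, we show that the restriction to sparse vectors has a computational cost, and we determine it. For $M=I$ and consistent equations, the results are as follows.

| Property | Threshold for $c$ | Scope of the negative result |
|---|---|---|
| Global convergence of NT and NTP | $(\sqrt5-1)/2$ | $m\ge4$, stepsizes in $(0,1]$ |
| Solvability in polynomial time | $1/\sqrt2$ | Assumption 2.1, $m\ge m_0(c)$ |
| Uniqueness of $(x^*)^{[m-1]}$ | $1$ | $m\ge4$ |

The positive results hold for every order and persist for small restricted isometry constants. The main result is the lower bound in the second row, Theorem 6.4, which applies to all randomized algorithms with full access to the tensor.

Section 2 collects notation and known facts. Sections 3 and 4 describe the algorithms and prove their convergence. Section 5 constructs the examples for the first and third rows, and Section 6 proves the main result. Section 7 lists what remains open.

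## 2 Preliminaries

We write $d=m-1$, $y=x^{[d]}$, $y^*=(x^*)^{[d]}$ and $\varphi=(1+\sqrt5)/2$. The norm is Euclidean, $e$ is the vector of ones, and $\circ$ is the entrywise product. The vector $v_\Lambda$ agrees with $v$ on $\Lambda$ and vanishes elsewhere. The operator $\mathcal H_k$ keeps $k$ entries of largest modulus. The vector $x^*$ is always $k$-sparse, and $S$ is a set of $k$ indices containing its support.

Let $\delta=\delta_{3k}$ be the least number such that $|\|Mv\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $3k$-sparse $v$. We use the standard estimates [7, Chapter 6]

$$\|((I-M^\top M)v)_\Lambda\|\le\delta\|v\|,\qquad \|(M^\top \nu)_\Lambda\|\le\sqrt{1+\delta}\,\|\nu\|.\tag{2.1}$$

The first holds if $|\Lambda\cup\operatorname{supp}v|\le3k$, and the second if $|\Lambda|\le3k$. Under (1.3), every $k$-sparse $x$ satisfies

$$(\sqrt{1-\delta}-c)\|y-y^*\|\le\|\mathscr Ax^d-\mathscr A(x^*)^d\|\le(\sqrt{1+\delta}+c)\|y-y^*\|.\tag{2.2}$$

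In particular, $y^*$ is uniquely determined if $c<\sqrt{1-\delta}$.

Put $\Phi(x)=y+M^\top(b-\mathscr Ax^d)$. If $b=\mathscr A(x^*)^d+r$, then

$$\Phi(x)-y^*=(I-M^\top M)(y-y^*)+M^\top(h(x^*)-h(x)+r).\tag{2.3}$$

The following assumption is implied by the randomized exponential time hypothesis. It is needed only in Section 6.

**Assumption 2.1.** There is $\gamma_0>0$ such that no bounded-error randomized algorithm decides the satisfiability of Boolean circuits of size $s$ in time $2^{O(s^{\gamma_0})}$.

**Lemma 2.2** ([15]). *There is a randomized polynomial-time map on circuits that preserves unsatisfiability. With probability at least $s^{-O(1)}$, it sends a satisfiable circuit of size $s$ to one with exactly one satisfying assignment.*

Let $\Omega$ be a finite vector space over $\mathbb F_2$, and let $D\ge1$. A *correction* of $g:\Omega\to\mathbb F_2$ at $\xi$ is the random value

$$\sum_{\emptyset\ne\Lambda\subseteq[D+1]}g\Big(\xi+\sum_{i\in\Lambda}\xi_i\Big),$$

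where the $\xi_i$ are independent and uniform in $\Omega$. Each point read is uniform in $\Omega$. If $g$ has degree at most $D$, the correction always equals $g(\xi)$.

**Lemma 2.3** ([1, 3]). *For all $D$ and $\eta>0$ there is $\beta_0>0$, independent of $\Omega$, with the following property. If $g$ differs from every polynomial of degree at most $D$ on more than an $\eta$ fraction of $\Omega$, then a correction at a uniform point $\xi$ differs from $g(\xi)$ with probability at least $\beta_0$.*

## 3 Algorithm Design

We first recall the algorithms of [6]. At the current point $x$, put $\bar b=b-h(x)$ and $u=y-\lambda M^\top(My-\bar b)$. Replace $u$ by $u_+$ if $m$ is odd. For $\alpha\ge\|M\|^2/2$, the function

$$g_\alpha(w)=\tfrac12\|M(u\circ w)-\bar b\|^2+\alpha\sum_iu_i^2(w_i+\tfrac12)(\tfrac32-w_i)$$

is concave. Its gradient is

$$\nabla g_\alpha(w)=u\circ M^\top(M(u\circ w)-\bar b)+\alpha\,u\circ u\circ(e-2w).\tag{3.1}$$

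(The formula printed in [6] has $2(e-w)$ in place of $e-2w$. We use the actual gradient.)

Let $w^-$ indicate the $k$ largest entries of $|u|$, and let $w^+$ indicate the $k$ smallest entries of $\nabla g_\alpha(w^-)$. Algorithm NT sets $y^+=u\circ w^+$. Algorithm NTP minimizes $\|My^+-\bar b\|$ over vectors supported in $\operatorname{supp}(u\circ w^+)$, subject to $y^+\ge0$ if $m$ is odd. The next point is $(y^+)^{[1/d]}$.

Concavity gives $g_\alpha(w^+)\le g_\alpha(w^-)$, and the second term of $g_\alpha$ is constant on binary vectors. Hence both algorithms satisfy

$$\|My^+-\bar b\|\le\|M\mathcal H_k(u)-\bar b\|.\tag{3.2}$$

To reach the constant $1/\sqrt2$, we keep a dense iterate $z$ and average $\Phi$ over several sparse truncations of it. Keeping entries with probabilities that depend on their size is familiar from gradient sparsification [16]. Here we use the following weights.

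If $\|z\|_0\le k$, let $q$ be the indicator of a $k$-set containing $\operatorname{supp}z$, and let $\tau=0$. Otherwise, put $q_i=0$ where $z_i=0$, and elsewhere put

$$q_i=\min\{1,(2-\tau/|z_i|)_+\}.$$

By continuity, we can choose $\tau>0$ so that $\sum_iq_i=k$. In both cases,

$$q_i<1\ \Rightarrow\ (2-q_i)|z_i|\le\tau,\qquad q_i>0\ \Rightarrow\ (2-q_i)|z_i|\ge\tau.\tag{3.3}$$

We realize these weights by systematic sampling [11]. Partition $[0,k)$ into consecutive half-open intervals of lengths $q_1,\dots,q_n$. For $\theta\in[0,1)$, let $w_i(\theta)=1$ if the $i$-th interval meets $\theta+\mathbb Z$, and let $w_i(\theta)=0$ otherwise. Then $w(\theta)$ has exactly $k$ ones, it takes at most $n$ values, and $\int_0^1w(\theta)\,d\theta=q$.

**Algorithm 3.1** (averaged thresholding). Set $z^{(0)}=0$ and $p=0$.

**Step 1:** Compute $q$ and $w(\cdot)$ from $z^{(p)}$.

**Step 2:** Compute the following average, which has at most $n$ terms:
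$$z^{(p+1)}=\int_0^1\Phi\big((z^{(p)}\circ w(\theta))^{[1/d]}\big)\,d\theta.$$
If $m$ is odd, replace $z^{(p+1)}$ by its positive part.

**Step 3:** Report $y^{(p+1)}=\mathcal H_k(z^{(p+1)})$ and $x^{(p+1)}=(y^{(p+1)})^{[1/d]}$. Increase $p$ and return to Step 1.

## 4 Convergence Analysis

We need two lemmas. The first is a perturbed form of the inequality in [13, 18].

**Lemma 4.1.** *Let $y'$ be supported in a $k$-set $T$, and put $\eta=\|y'-u\|^2-\|\mathcal H_k(u)-u\|^2$. Then*
$$\|y'-y^*\|\le\varphi\|(u-y^*)_{S\cup T}\|+\sqrt{2\eta}.$$

*Proof.* We have $\eta=\eta_1+\eta_2$, where $\eta_1=\|y'-u_T\|^2$ and $\eta_2=\|\mathcal H_k(u)\|^2-\|u_T\|^2\ge0$. Put $A=\|(u-y^*)_T\|$ and $B=\|(u-y^*)_{S\setminus T}\|$. Since
$$\|u_{S\setminus T}\|^2\le\|u_{T\setminus S}\|^2+\eta_2\le A^2+\eta_2,$$
we have $\|y^*_{S\setminus T}\|\le A+B+\sqrt{\eta_2}$. Therefore
$$\|y'-y^*\|\le\sqrt{A^2+(A+B)^2}+\sqrt{\eta_1}+\sqrt{\eta_2}\le\varphi\sqrt{A^2+B^2}+\sqrt{2\eta}.\qquad\square$$

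Define a norm by
$$\|v\|_*^2=\|v_S\|^2+\max\Big\{\sum_{j\notin S}\omega_jv_j^2:\ 0\le\omega_j\le1,\ \sum_{j\notin S}\omega_j\le\tfrac32k\Big\}.$$
It is monotone in each $|v_i|$, and

$$\|v\|_*^2\le\max_{|T|\le2k}\|v_{S\cup T}\|^2,\qquad \max_{|T|\le k}\|v_{S\cup T}\|^2\le\|v\|_*^2\le\tfrac32\max_{|T|\le k}\|v_{S\cup T}\|^2.\tag{4.1}$$

**Lemma 4.2.** *For every $z$, we have $\int_0^1\|z\circ w(\theta)-y^*\|^2d\theta\le2\|z-y^*\|_*^2$.*

*Proof.* An index $j\notin S$ contributes $q_jz_j^2$ to the integral. An index $i\in S$ contributes
$$q_i(z_i-y_i^*)^2+(1-q_i)(y_i^*)^2=2(z_i-y^*_i)^2+(1-q_i)(2-q_i)z_i^2-((2-q_i)z_i-y_i^*)^2.$$
Let $Q=\sum_{i\in S}(1-q_i)=\sum_{j\notin S}q_j\le k$, and let $\mu=k/(k+Q)$. By (3.3) and the concavity of $t/(1+t)$,
$$\sum_{i\in S}(1-q_i)(2-q_i)z_i^2\le\tau^2\sum_{i\in S}\frac{1-q_i}{2-q_i}\le\mu Q\tau^2\le\mu\sum_{j\notin S}q_j(2-q_j)^2z_j^2.$$
So the integral is at most $2\|(z-y^*)_S\|^2+2\sum_{j\notin S}\omega_jz_j^2$, where $2\omega_j=q_j+\mu q_j(2-q_j)^2$.

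The identity $2-q-q(2-q)^2=(1-q)^2(2-q)$ gives $\omega_j\le1$. Also $\sum_j\omega_j\le(Q+4\mu Q)/2\le3k/2$. $\square$

**Theorem 4.3.** *Suppose that $b=\mathscr A(x^*)^d+r$, that (1.3) holds, and that*
$$\rho:=\sqrt3\,\delta+c\sqrt{2(1+\delta)}<1.$$
*Then the iterates of Algorithm 3.1 satisfy*
$$\|y^{(p)}-y^*\|\le\varphi\Big(\rho^p\|y^*\|+\frac{\sqrt{1+\delta}}{1-\rho}\|r\|\Big).$$

*Proof.* By (2.1), (2.3) and (4.1), every $k$-sparse $x$ satisfies
$$\|\Phi(x)-y^*\|_*\le\big(\sqrt{3/2}\,\delta+c\sqrt{1+\delta}\big)\|y-y^*\|+\sqrt{1+\delta}\,\|r\|.$$
For odd $m$ we have $y^*\ge0$, so taking a positive part does not increase the error. Averaging over $\theta$ and using the Cauchy–Schwarz inequality with Lemma 4.2 gives

$$\|z^{(p+1)}-y^*\|_*\le\rho\|z^{(p)}-y^*\|_*+\sqrt{1+\delta}\,\|r\|.\tag{4.2}$$

Iterate (4.2), and then apply Lemma 4.1 with $\eta=0$. $\square$

**Remark 4.4.** (i) Fix $m$ and $\rho<1$, and let the data be rational with $r=0$. Then a $k$-sparse point with residual at most $\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. Indeed, (2.2) bounds both the residual and $\|y^*\|$, and $\tau$ solves a piecewise linear equation. Rounding the iterates and the roots, while keeping zero entries zero, only adds a term of the size of the rounding error to (4.2).

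(ii) For $\lambda\in(1/2,1]$, each of the conditions (4.15) and (4.30) of [6] implies $c<\min\{1/4,\,1/2-\delta\}$, and hence $\rho<1$. Those conditions also involve $\|M\|\ge\sqrt{(1-\delta)n/l}$, so their bounds on $c$ tend to zero as $n/l\to\infty$. The condition $\rho<1$ does not depend on $n/l$.

Next we consider the original algorithms.

**Theorem 4.5.** *Suppose that $b=\mathscr A(x^*)^d$, that (1.3) holds, and that*
$$\rho':=\varphi(\delta+c\sqrt{1+\delta})+\sqrt{12\delta}<1.$$
*Let $\lambda=1$ and $\alpha\ge\|M\|^2/2$. Then a step of NT or NTP from any $k$-sparse point satisfies $\|y^+-y^*\|\le\rho'\|y-y^*\|$.*

*Proof.* Put $E=\|y-y^*\|$ and $E^+=\|y^+-y^*\|$. Here $u$ is $\Phi(x)$ or $\Phi(x)_+$. By (2.1) and (2.3),
$$\|(u-y^*)_{S\cup T}\|\le(\delta+c\sqrt{1+\delta})E\quad\text{whenever }|T|\le k.$$
In particular, Lemma 4.1 gives $\|\mathcal H_k(u)-y^*\|\le E$.

Let $y'$ be $k$-sparse with support in $\operatorname{supp}u$, and put $v=y'-y^*$. Then $\langle u,y'\rangle=\langle\Phi(x),y'\rangle$. Expanding the square and using (2.3) gives
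$$\|My'-\bar b\|^2=C+\|y'-u\|^2+\big[\|Mv\|^2-\|v\|^2+2\langle(I-M^\top M)(y-y^*),v\rangle\big],$$
where $C$ does not depend on $y'$. The bracket has modulus at most $\delta\|v\|^2+2\delta E\|v\|$. Thus (3.2) implies
$$\|y^+-u\|^2-\|\mathcal H_k(u)-u\|^2\le6\delta\max\{E,E^+\}^2.$$
Lemma 4.1 now gives $E^+\le\rho'\max\{E,E^+\}$. Since $\rho'<1$, this means $E^+\le\rho'E$. $\square$

## 5 Counterexamples

All our examples come from polynomial maps of degree less than $d$. The following lemma turns such a map into a tensor.

**Lemma 5.1.** *Let $P:\mathbb R^n\to\mathbb R^n$ be a polynomial map whose monomials all have even degree less than $d$. Let $B$ be the sum of the moduli of its coefficients. Suppose that $x^*=y^*\in\{0,1\}^n$ is $k$-sparse and that*

$$\|P(x)-y^*\|\le c_0\|x^{[d]}-y^*\|\quad\text{for all $k$-sparse }x.\tag{5.1}$$

*Let $P_j$ be the part of $P$ of degree $j$. For $a\ge1$, define*
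$$\mathscr A(x_0,x)^d=\Big(x_0^d,\ x^{[d]}-\sum_{j\ge1}(x_0/a)^{d-j}P_j(x)\Big),\qquad b=(a^d,P_0).$$
*Then $M=I$, the vector $(a,x^*)$ solves the tensor equation, and (1.3) holds with sparsity $k+1$ and constant $c_0+4B/a$. Moreover, $b-h(a,x)=(a^d,P(x))$.*

*Proof.* Every monomial in the sum contains $x_0$ and another variable, so $M=I$. By (5.1), $P(x^*)=y^*$. It remains to prove (1.3).

Put $s=x_0/a$, $\Delta=|s^d-1|$, $E=\|y-y^*\|$ and $\bar E=(a^{2d}\Delta^2+E^2)^{1/2}$. If $x_0=0$, then $h(x_0,x)=0$, while $\|h(a,x^*)\|\le B\le B\bar E/a$.

If $x_0\ne0$, then $x$ is $k$-sparse, and
$$\|h(x_0,x)-h(a,x^*)\|\le c_0E+\sum_{j\ge1}|s^{d-j}-1|\,\|P_j(x)\|.$$
Only even $j$ occur, so $s^{d-j}$ and $s^d$ have the same sign. Hence $|s^{d-j}-1|\le2\min\{\Delta,\Delta^{1-j/d}\}$. Also $\|x\|_\infty^j\le1+E^{j/d}$. The sum is therefore at most
$$2B\max_{1\le j<d}\big(\Delta+\Delta^{1-j/d}E^{j/d}\big)\le4B\bar E/a,$$
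because $\Delta\le\bar E/a^d$ and $E\le\bar E$. $\square$

The next theorem realizes the extremal pair for hard thresholding [18, Example 2.3] as a fixed point.

**Theorem 5.2.** *Let $m\ge4$, $l=n=3$ and $k=2$.*

*(i) For every $c>(\sqrt5-1)/2$ there is a tensor equation with $M=I$ and a $2$-sparse solution satisfying (1.3), for which NT and NTP have a fixed point that is not a solution. This point is fixed for all $\lambda\in(0,1]$ and $\alpha\ge1/2$.*

*(ii) For every $c>1$ there is a tensor equation with $M=I$ and a $2$-sparse solution satisfying (1.3), which has another $2$-sparse solution with a different support.*

*Proof.* Let $j$ be the largest even integer below $d$, so that $\sigma:=j/d\in[1/2,1)$. Put
$$t=\frac{\sqrt5-1}2,\qquad\kappa=\frac{t^2}{1+t^2},\qquad\gamma=1-\frac\kappa\sigma\in(0,0.73),$$
and define
$$f(x_1,x_2)=\gamma(1-x_1^j)+(1-\gamma)t^{-\sigma}x_2^j,\qquad y^*=(1,0).$$

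We claim that $|f(x)|\le\|y-y^*\|/\sqrt{1+t^2}$ for every $1$-sparse $x$. If $x_2=0$, then $|f(x)|\le\gamma|1-y_1|$, and $\gamma<1/\sqrt{1+t^2}$. If $x_1=0$, concavity of the $\sigma$-th power gives
$$0\le f(x)\le1+\kappa\Big(\frac{|y_2|}t-1\Big)=\frac{1+t|y_2|}{1+t^2}\le\sqrt{\frac{1+y_2^2}{1+t^2}}.$$
This proves the claim.

For $0\le t'<t$, let $P(x)=y^*+f(x)(t'-1,t)$. Then $P(0,t^{1/d})=(t',t)$, and (5.1) holds with sparsity $1$ and
$$c_0^2=\frac{(1-t')^2+t^2}{1+t^2}.$$
Apply Lemma 5.1 with $a$ large, and put $\bar x=(a,0,t^{1/d})$. For $t'=0$ we have $c_0=1$, and $\bar x$ is a second solution. This proves (ii).

As $t'\uparrow t$ we have $c_0\to t$, because $1-t=t^2$. At $\bar x$ the residual is $t'>0$, and
$$\bar b=(a^d,t',t),\qquad u=(a^d,\lambda t',t),\qquad w^-=(1,0,1).$$
By (3.1),
$$\nabla g_\alpha(w^-)=\big(-\alpha a^{2d},\ (\alpha\lambda^2-\lambda)t'^2,\ -\alpha t^2\big).$$
Since $\lambda\le\alpha(1+\lambda^2)$ and $t'<t$, the middle entry is strictly the largest. Thus $w^+=w^-$, and both algorithms return $\bar x$. $\square$

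## 6 Complexity Analysis

We first describe the idea of the lower bound. We take $y^*=e-1_K$, where the set $K$ encodes the solution of a hard problem, and we take $k=n-|K|$. The dense vector $e$ is at squared distance $|K|$ from $y^*$. A $k$-sparse vector must place $|K|$ zeros somewhere. If it carries no information on $K$, its squared distance is at least about $2|K|$.

We therefore build a map $P$ that returns nearly $y^*$ when its argument is correlated with $K$, and otherwise does about as well as $e$. Such a map contracts by a factor close to $1/\sqrt2$. The difficulty is that $P$ must have bounded degree and must be computable without knowing $K$.

Three lemmas provide this map. The first is a multilinear variant of the Hadamard-based proof system of [2]. It has a unique correct proof and uniform queries, as in [12]. The second uses local list decoding with advice [14] for a direct product code [8]. The third is an approximation statement of Müntz type. We prove all three in the form needed.

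Fix $D\ge1$. Consider a system over $\mathbb F_2$, in unknowns $s_j$ with $j\in[R]^D$, of the form

$$\sum_{j,j'\in[R]^D}C_{ijj'}s_js_{j'}=0\quad(i\in[R]^D),\qquad s_{(1,\dots,1)}=1.\tag{6.1}$$

The procedures below use only the coefficients $C_{ijj'}$. In analyzing them, we assume that (6.1) has exactly one solution.

Let $U=\mathbb F_2^R$, with standard basis $e_1,\dots,e_R$. Let $V=U^{\otimes5}$ and $\Omega=U^D\times V^D$. Tensor products of elements of $U^D$ are taken separately in each of the $D$ slots. Regard the solution as a $D$-linear form $W$ on $U^D$, and regard $C$ as a $3D$-linear form. Let $T$ be the $D$-linear form on $V^D$ determined by

$$T(a^1\otimes a^2\otimes a^3\otimes a^4\otimes a^5)=C(a^1,a^2,a^3)\,W(a^4)\,W(a^5),\qquad a^1,\dots,a^5\in U^D.\tag{6.2}$$

Define $\pi(a,X)=W(a)+T(X)$. This is a polynomial of degree at most $D$ on $\Omega$, and the solution of (6.1) can be read from its values.

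We allow functions on $\Omega$ to take an extra value $\perp$. A correction that reads $\perp$ returns $\perp$, and a test that reads $\perp$ rejects.

**Lemma 6.1.** *There are $t_0\ge2^{D+1}$ and $\beta\in(0,1)$, depending only on $D$, and a randomized test with the following properties. It nonadaptively reads $g:\Omega\to\{0,1,\perp\}$ at no more than $t_0$ points, each uniform in $\Omega$. It always accepts $\pi$. If it rejects $g$ with probability less than $\beta$, then at every $\xi$ a correction of $g$ equals $\pi(\xi)$ with probability at least $3/4$.*

*Proof.* For $g:\Omega\to\mathbb F_2$, put $W_g(a)=g(a,0)$ and $T_g(X)=g(0,X)$. For $a\in U^D$, let $J(a)\in V^D$ have $i$-th slot $\sum_{r,r'}a_i\otimes e_r\otimes e_{r'}\otimes e_r\otimes e_{r'}$. Consider the following $2D+4$ identities.

1. $g(a,X)=W_g(a)+T_g(X)$.
2. $W_g$ and $T_g$ are additive in each slot.
3. $W_g$ and $T_g$ satisfy (6.2).
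4. $W_g(e_1,\dots,e_1)=1$ and $T_g(J(a))=0$.

Given 2 and 3, $T_g$ is determined by $W_g$. The coefficients of the form $T_g(J(a))$ are then the quadratic expressions in (6.1), evaluated at the coefficients of $W_g$. Hence $\pi$ is the only function satisfying all the identities.

Each identity involves at most three values of $g$. If $g$ has degree at most $D$, then each identity has degree at most $5D$ in its free variables. A nonzero function of degree at most $5D$ over $\mathbb F_2$ is nonzero on at least a $2^{-5D}$ fraction of its domain. So an identity that fails for such a $g$ fails with at least this probability.

The test performs the check of Lemma 2.3. It also checks every identity at uniform values of the free variables, with each value of $g$ replaced by a correction. This defines $t_0$. Put $\eta=2^{-5D-3}/t_0$ and $\beta=\min\{\eta,\beta_0(D,\eta)\}$.

Suppose that $g$ is rejected with probability less than $\beta$. Then $g=\perp$ on at most an $\eta$ fraction of $\Omega$. Replacing $\perp$ by $0$ gives a function $g'$ that is also rejected with probability less than $\beta$. By Lemma 2.3, $g'$ differs on at most an $\eta$ fraction from some $g''$ of degree at most $D$.

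If $g''\ne\pi$, then $g'$ is rejected with probability at least $2^{-5D}-t_0\eta>\beta$, a contradiction. Thus $g$ differs from $\pi$ on at most a $2\eta$ fraction, and a correction fails with probability at most $2t_0\eta\le1/4$. $\square$

For an integer $\ell$, put
$$N=|\Omega|^\ell,\qquad\mathcal I=\Omega^\ell\times\{0,1\}^\ell,\qquad n=|\mathcal I|=2^\ell N,\qquad K=\{(p,\pi(p)):p\in\Omega^\ell\},$$
where $\pi$ acts entrywise on tuples. We call $\{p\}\times\{0,1\}^\ell$ a *block*, and we call the elements of $\{0,1\}^\ell$ *symbols*.

**Lemma 6.2.** *For every $\varepsilon\in(0,1/3]$ there are $\ell$ and $t$, depending only on $D$ and $\varepsilon$, and a randomized decoder with the following properties. Given $p\in\Omega^\ell$ and $Z\subseteq\mathcal I$, it returns a symbol or $\perp$. It nonadaptively inspects at most $t$ indices for membership in $Z$, and it inspects each fixed index with probability at most $t/n$. If $G(Z)_{(p,a)}$ is the probability that it returns $a$ at $p$, then*

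$$\|G(Z)-1_K\|^2\le(1+3\varepsilon)|K\setminus Z|+2\varepsilon|Z\setminus K|\quad\text{for every }Z.\tag{6.3}$$

*Proof.* Choose $\ell$ and then $H$ so that
$$\frac{24}{\ell\varepsilon^2}\le\frac\beta{128t_0},\qquad2^{\ell^2}(\ell+2)\exp(-\beta^2H/8)\le\frac1{32}.$$

*One round of decoding.* Draw $\ell$ independent uniform samples $(p^j,i_j)\in\Omega^\ell\times[\ell]$. A *guess* is a list $A=(a^1,\dots,a^\ell)$ of symbols. Under the guess $A$, sample $j$ votes for the bit $o$ at $\xi\in\Omega$ if
$$\big(p^j[i_j\leftarrow\xi],\ a^j[i_j\leftarrow o]\big)\in Z.$$
Here $[i\leftarrow\cdot]$ denotes replacement of the $i$-th entry. Let $g_A(\xi)$ be the bit with more votes, or $\perp$ in case of a tie.

Independently of the samples, draw the random choices for $H$ runs of the test, and for $H$ corrections at each of the $\ell$ entries of $p$. Use the same choices for all guesses. Accept $A$ if at most $\beta H/2$ runs reject $g_A$ and, at each entry of $p$, a strict majority of the corrections of $g_A$ return the same bit. Return the majority bits of the first accepted guess, or $\perp$ if there is none.

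The blocks inspected do not depend on $Z$ or $A$. Each is uniformly distributed, and their number is at most a constant $t_1$.

*A wrong symbol is unlikely.* Condition on the samples. By Hoeffding's inequality and the choice of $H$, with probability at least $31/32$ the following statements hold for all guesses simultaneously.

- The observed rejection frequency is within $\beta/4$ of the rejection probability.
- If the rejection probability is less than $\beta$, then the majority bits exist and equal $\pi(p)$.

On this event, every accepted guess returns $\pi(p)$, and every guess with rejection probability at most $\beta/4$ is accepted. In particular, for every $Z$, a round returns a wrong symbol with probability at most $1/32$.

*Correlated sets are decoded.* Call $Z$ *good* if $|Z\cap K|\ge\varepsilon N$ and $|Z\setminus K|\le N/\varepsilon$. Suppose that $Z$ is good, and consider the true guess $A^*=(\pi(p^j))_j$. Let $f(\xi)$ and $f'(\xi)$ be the probabilities that one sample votes for $\pi(\xi)$ and for the other bit, respectively.

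For a uniform tuple $p'$, let $F$ be the indicator of $(p',\pi(p'))\in Z$. Then $\mathbb EF\ge\varepsilon$, and $f(\xi)=\ell^{-1}\sum_i\mathbb E[F\mid p'_i=\xi]$. The functions $\mathbb E[F\mid p'_i]-\mathbb EF$ are projections of $F$ onto mutually orthogonal subspaces, so their squared norms sum to at most $1$. By convexity,
$$\mathbb E_\xi(f(\xi)-\mathbb EF)^2\le1/\ell.$$
Thus $f<3\varepsilon/4$ on at most a $16/(\ell\varepsilon^2)$ fraction of $\Omega$.

Flipping one bit in the symbol of an element of $K$ produces $\ell N$ distinct indices outside $K$. Therefore $\mathbb E_\xi f'(\xi)\le|Z\setminus K|/(\ell N)\le1/(\ell\varepsilon)$. So $f'>\varepsilon/4$ on at most a $4/(\ell\varepsilon^2)$ fraction.

At every other point we have $f-f'\ge\varepsilon/2$, and Chebyshev's inequality gives $\Pr[g_{A^*}(\xi)\ne\pi(\xi)]\le4/(\ell\varepsilon^2)$. The expected fraction of errors of $g_{A^*}$ is thus at most $24/(\ell\varepsilon^2)$.

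By Markov's inequality, this fraction is at most $\beta/(4t_0)$ with probability at least $31/32$. In that case, $g_{A^*}$ has rejection probability at most $\beta/4$. Hence, for good $Z$, a round fails to return $\pi(p)$ with probability at most $1/16$.

*Exact data are decoded exactly.* If $Z=K$, then no sample votes for a wrong bit under any guess. So $g_A(\xi)\in\{\pi(\xi),\perp\}$ for all $A$, and $g_{A^*}=\pi$. The round then returns $\pi(p)$ with certainty.

The same conclusion holds whenever $Z$ agrees with $K$ on the inspected blocks. Hence, for every $Z$, a round fails with probability at most $t_1|Z\triangle K|/N$.

*Repetition.* Choose $L$ with $32\cdot4^{-L}t_1\le\varepsilon$. The decoder runs $2L$ independent rounds. It returns a symbol if more than $L$ rounds return that symbol, and it returns $\perp$ otherwise. The claims on inspected indices hold with $t=2^{\ell+1}Lt_1$.

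The decoder returns a wrong symbol with probability at most $4^L32^{-L}\le\varepsilon$. For good $Z$, it fails to return $\pi(p)$ with probability at most
$$4^L\,16^{-(L-1)}\,\frac{t_1|Z\triangle K|}N\le\frac{\varepsilon|Z\triangle K|}{2N}.$$

The contribution of a block to $\|G(Z)-1_K\|^2$ is at most the probability of failure plus the probability of a wrong symbol. For good $Z$, the total is therefore at most $\varepsilon|Z\triangle K|$.

For any other $Z$, the total is at most $(1+\varepsilon)N$. In that case $N\le|K\setminus Z|/(1-\varepsilon)$ or $N\le\varepsilon|Z\setminus K|$. Each alternative gives (6.3). $\square$

The next lemma lets us pass from sets to arbitrary real vectors.

**Lemma 6.3.** *Let $\psi:[0,\infty)\to[0,1]$ be continuous, with $\psi(0)=1$ and $\psi=0$ on $[1-\zeta,\infty)$ for some $\zeta\in(0,1)$. Let $t\ge1$ and $\varepsilon_1>0$. For every sufficiently large $d$ there is an even rational polynomial $\Psi$ of degree less than $d/t$ such that $\Psi(0)=1$ and*
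$$|\Psi(x)-\psi(w)|\le\varepsilon_1\min\{|1-w|,\,|1-w|^{1/t}\}\quad\text{for all }x\in\mathbb R,\text{ where }w=|x|^d.$$

*Proof.* Put $\kappa=1/(3t)$. We first show that the functions $w^s(1+w)^{-\kappa}$, $0<s<\kappa$, span a dense subspace of $C_0((0,\infty))$.

Suppose that a finite signed measure $\mu$ annihilates them. The function $s\mapsto\int w^s(1+w)^{-\kappa}d\mu$ is holomorphic for $0<\operatorname{Re}s<\kappa$, so it vanishes on this strip. On the line $\operatorname{Re}s=\kappa/2$, it is the Fourier transform, in the variable $\log w$, of the finite measure $w^{\kappa/2}(1+w)^{-\kappa}d\mu$. Hence $\mu=0$, and density follows from the Hahn–Banach theorem.

For $\sigma>0$, let $\chi_\sigma(w)=\psi(w)/(1-w^\sigma)$, extended by zero on $[1-\zeta,\infty)$. The function $(\chi_\kappa-1)(1+w)^{-\kappa}$ lies in $C_0((0,\infty))$. So there are finitely many rational $c_i$ and exponents $s_i\in(0,\kappa)$ such that, for $\sigma=\kappa$,

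$$\sup_{w\ge0}\ (1+w)^{-\kappa}\Big|1+\sum_ic_iw^{s_i}-\chi_\sigma(w)\Big|<\varepsilon_1/3.\tag{6.4}$$

The left side is continuous in $\sigma>0$ and in the $s_i\in(0,\kappa)$. For large $d$, we may therefore round $\sigma$ and the $s_i$ down to positive multiples of $2/d$ and preserve (6.4). Then
$$\Psi(x)=(1-w^\sigma)\Big(1+\sum_ic_iw^{s_i}\Big)$$
is an even polynomial in $x$ of degree at most $2\kappa d<d/t$, and $\Psi(0)=1$.

With $\Delta=|1-w|$, we have $|1-w^\sigma|\le\min\{\Delta,\Delta^\sigma\}$ and $(1+w)^\kappa\le3\max\{1,\Delta^\kappa\}$. Together with (6.4), these give the stated bound. $\square$

We now prove the main result.

**Theorem 6.4.** *Suppose that Assumption 2.1 holds, and let $c>1/\sqrt2$. There is $m_0$, depending only on $c$ and $\gamma_0$, such that for every fixed $m\ge m_0$ no randomized polynomial-time algorithm performs the following task with probability at least $2/3$.*

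*The input consists of a rational square tensor $\mathscr A$ of order $m$ with $M=I$, a rational vector $b$, and an integer $k$. It is promised that $\mathscr Ax^{m-1}=b$ has a $k$-sparse solution satisfying (1.3). The task is to find a $k$-sparse $x$ with $\|\mathscr Ax^{m-1}-b\|<1/8$.*

*Proof.* We may assume that $c\le3/4$. Fix numbers $1/\sqrt2<c_1<c_0<c$. The constant $D$ is chosen at the end, in terms of $\gamma_0$ alone.

*Construction.* Choose $\zeta\in(0,1/4)$ so small that, with $\varepsilon=\zeta^3$,
$$\frac{1+3\varepsilon}{2-4\zeta}+\frac{2\varepsilon}{\zeta^2}\le c_1^2.$$
Take $\ell$, $t$ and $G$ from Lemma 6.2. Identify sets with their indicator vectors, and extend $G$ multilinearly to $\mathbb R^{\mathcal I}$. Each coordinate of $G$ is an average, over the random choices of the decoder, of multilinear extensions of Boolean functions of at most $t$ variables.

Let $\psi$ equal $1$ on $[0,1-2\zeta]$, vanish on $[1-\zeta,\infty)$, and be linear in between. Choose $\varepsilon_1\in(0,1)$ with $3^t\sqrt{2t}\,\varepsilon_1\le c_0-c_1$. Let $m_0$ be such that Lemma 6.3 applies to all $d\ge m_0-1$. For such a $d$, put
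$$P(x)=e-G\big((\Psi(x_i))_{i\in\mathcal I}\big),\qquad y^*=e-1_K,\qquad k=n-N.$$
All monomials of $P$ have even degree less than $d$. We now verify (5.1).

*The role of sparsity.* Let $x$ be $k$-sparse, and put $E=\|y-y^*\|$. Define
$$E_i=\begin{cases}|y_i-1|,&i\notin K,\\ \sqrt{1+y_i^2},&i\in K,\ y_i\ne0,\\ 0,&i\in K,\ y_i=0.\end{cases}$$
Since $k=|\mathcal I\setminus K|$, the vector $y$ has at least as many zeros outside $K$ as nonzeros in $K$. Each such zero contributes $1$ to $E^2$. Hence

$$\sum_{i\in K}E_i^2\le E^2,\qquad\sum_{i\notin K}E_i^2\le E^2.\tag{6.5}$$

*The main term.* Put $v_i^0=\psi(|y_i|)$, and let a random set $Z$ contain each $i$ independently with probability $v_i^0$. Then $G(v^0)=\mathbb E\,G(Z)$. By Jensen's inequality and (6.3),
$$\|G(v^0)-1_K\|^2\le(1+3\varepsilon)\sum_{i\in K}(1-v_i^0)+2\varepsilon\sum_{i\notin K}v_i^0.$$
If $i\in K$ and $v_i^0<1$, then $E_i^2\ge2-4\zeta$. If $i\notin K$ and $v_i^0>0$, then $E_i\ge\zeta$. So (6.5) gives

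$$\|G(v^0)-1_K\|\le c_1E.\tag{6.6}$$

*The approximation error.* Put $v_i=\Psi(x_i)$. Lemma 6.3 gives $|v_i-v_i^0|\le\varepsilon_1\min\{E_i,E_i^{1/t}\}$ for every $i$. When $i\in K$ and $y_i=0$, this uses $\Psi(0)=1$. It follows that
$$\prod_{i\in\Lambda}|v_i-v_i^0|\le\varepsilon_1\max_{i\in\Lambda}E_i\quad\text{whenever }1\le|\Lambda|\le t.$$

Let $F$ be the multilinear extension of a Boolean function of the variables in $\Gamma$, where $|\Gamma|\le t$. On the unit cube, its mixed partial derivative with respect to $\Lambda\subseteq\Gamma$ has modulus at most $2^{|\Lambda|}$. Taylor expansion at $v^0$ gives
$$|F(v)-F(v^0)|^2\le9^t\varepsilon_1^2\sum_{i\in\Gamma}E_i^2.$$
Average this over the random choices of the decoder, and sum over the $n$ coordinates of $G$. Each index is inspected with probability at most $t/n$, so
$$\|G(v)-G(v^0)\|^2\le9^t\varepsilon_1^2\,t\sum_iE_i^2\le(c_0-c_1)^2E^2.$$
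Together with (6.6), this proves (5.1).

Apply Lemma 5.1 with $a=\max\{1,\lceil4B/\varepsilon_2\rceil\}$, where $\varepsilon_2\in(0,c-c_0)$ is a fixed rational number. This gives an instance with sparsity $k+1$ that satisfies the promise.

*Size and decoding.* The numbers $D,\ell,t,m$ and the polynomial $\Psi$ are constants. We have $n=2^{O(R^5)}$, and the decoder has $2^{O(R^5)}$ possible random choices. By enumerating them, we compute $P$, $\mathscr A$ and $b$ exactly from (6.1) in time $2^{O(R^5)}$.

By (2.2), the entrywise $d$-th power of any $(k+1)$-sparse point with residual less than $1/8$ lies at distance less than $1/2$ from $(a^d,y^*)$. Rounding it reveals $K$, hence $\pi$, and hence the solution of (6.1). An algorithm as in the theorem would therefore solve uniquely solvable systems (6.1) in time $2^{O(R^5)}$.

*Reduction from satisfiability.* Given a circuit of size $s$, apply Lemma 2.2. Introduce one variable and one quadratic equation for each gate, one equation for the output, and one homogenizing variable fixed to $1$. This preserves the number of solutions. The system has $\nu=O(s^{C_0})$ variables and at most $\nu$ quadratic equations, where $C_0$ is an absolute constant.

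Put $R=\lceil\nu^{1/D}\rceil$. Adding variables constrained to be zero, and trivial equations, brings the system into the form (6.1). Run the supposed algorithm for its allotted time, and check whether the decoded vector solves the system. Repeat the whole procedure $s^{O(1)}$ times.

This procedure never accepts an unsatisfiable circuit, and it accepts a satisfiable one with probability at least $2/3$. It takes time $2^{O(s^{5C_0/D})}$. For $D\ge5C_0/\gamma_0$, this contradicts Assumption 2.1. $\square$

**Remark 6.5.** The lower bound persists for very sparse solutions of strongly underdetermined systems. Fix $\delta_0,\theta>0$. Append new variables $x'\in\mathbb R^{n'}$ and equations $M'(x')^{[d]}=0$, where $M'$ is a normalized random sign matrix whose number of rows is a perfect square. With high probability, $O(\delta_0^{-2}k\log n')$ rows give $\delta_{3k}\le\delta_0$ [7, Chapter 9]. Condition (1.3) is preserved, and approximate solutions restrict to approximate solutions of the old system. Taking $n'$ to be a large power of the old dimension gives hard instances with $k\le l\le n^\theta$.

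**Remark 6.6.** Some restriction on the order is necessary in Theorem 6.4. For $m=3$, condition (1.3) shows that changing the signs of entries of $x^*$ does not change $h(x^*)$. Since $h$ contains only monomials $x_ix_j$ with $i\ne j$, averaging over all signs gives $h(x^*)=0$. A consistent equation then has $b=My^*$, which is a linear problem for every value of $c$.

## 7 Concluding Remarks

We have determined how large the constant in the sparse $(m-1)$-power Lipschitz condition may be as the restricted isometry constant tends to zero. For NT and NTP with stepsizes in $(0,1]$, the bound $1/4$ can be raised to $(\sqrt5-1)/2$, and no further when $m\ge4$. Averaged thresholding reaches $1/\sqrt2$. Under Assumption 2.1, no larger constant permits polynomial-time algorithms for all fixed orders, although for $M=I$ the solution remains stably determined, up to signs, for every $c<1$.

Several questions remain. Our proof gives no explicit value of $m_0$, and it does not determine the computational threshold for any particular order $m\ge4$. We have not treated the endpoint values of $c$, or found the exact threshold for a fixed $\delta>0$. Finally, the reduction has subexponential size, and we do not know whether Assumption 2.1 can be replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
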